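# Batched Dueling Bandits with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $K$-armed dueling bandit problem, a Condorcet winner is an arm that no other arm beats. Agarwal, Ghuge and Nagarajan allow this arm to be tied with other arms, and obtain a batched algorithm with regret about $K^2/\epsilon_{\min}$, where $\epsilon_{\min}$ is the smallest non-zero gap. The known gap-dependent Condorcet bounds that are linear in $K$ forbid ties. We determine what ties cost. For every list of gaps $\epsilon_j$, the optimal regret is $\sum_j 1/\max\{\epsilon_j,\epsilon_{\min}\}$ up to logarithmic factors. Thus an arm tied with the winner is free to play, yet it adds as much regret as the hardest sub-optimal arm. The upper bound is new even for sequential policies, and we attain it with $O(\log^2K\log^2T)$ batches. The same algorithm keeps the sum of the *squared* gaps of the played arms nearly linear in $K$ on every instance. We also give a trade-off between regret and the number of batches.

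## 1 Introduction

In the dueling bandit problem [20], a learner repeatedly selects two arms and sees which one wins a noisy comparison. A standard application is the evaluation of search rankers by interleaving their outputs. Large systems cannot update after every query, which led Agarwal, Ghuge and Nagarajan [1] to study policies that make their comparisons in a few parallel batches.

Their Condorcet assumption differs from the usual one in a small way. The winner has to beat every other arm with probability *at least* $1/2$, and arms with zero gap are left out of the regret bound. With numerical rewards this convention is harmless, because a second optimal arm is as good as the first. With comparisons, two tied arms need not be interchangeable. Two rankers can split the users evenly and still fare very differently against a third.

The all-pairs algorithm of [1] tolerates ties, but its regret bound is $K$ times the usual sum of inverse gaps. Later work removed this factor, asymptotically in batches [2] and entirely in the sequential setting [17], by assuming a strict winner. We ask what the ties themselves cost. Is the factor $K$ necessary? Is a quadratic dependence on $K$ necessary? Can the optimal regret be reached in few batches?

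We show that the factor $K$ is necessary for some gap vectors, even with unlimited adaptivity. However, the regret never needs to be quadratic in $K$, and poly-logarithmically many batches suffice for the optimal rate.

### 1.1 Preliminaries

There are $K$ arms and a known horizon $T$, where $2\le K\le T$. Each step compares two arms $i$ and $j$, possibly equal. Arm $i$ wins with probability $P_{i,j}=\frac12+\epsilon_{i,j}$, independently of the past, where $\epsilon_{i,j}=-\epsilon_{j,i}\in(-\frac12,\frac12)$.

Arm $i$ is a *Condorcet winner* if $\epsilon_{i,j}\ge0$ for all $j$. It is *strict* if $\epsilon_{i,j}>0$ for all $j\ne i$. Our only assumption is that a Condorcet winner exists. We call it arm $1$ and write $\epsilon_j=\epsilon_{1,j}$. If there are several winners, our upper bounds hold for each of them. The learner knows nothing about the gaps.

Comparing $i$ and $j$ incurs regret $(\epsilon_i+\epsilon_j)/2$, and $R(T)$ is the total over $T$ steps. The *squared regret* $R_2(T)$ is the corresponding total of $(\epsilon_i^2+\epsilon_j^2)/2$.

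We assume that some gap is positive, since otherwise there is no regret. Let $\epsilon_{\min}$ be the smallest positive gap, and let $Z\ge1$ be the number of arms with gap zero. Define
$$H_0=\sum_{j:\epsilon_j>0}\frac1{\epsilon_j},\qquad H=\sum_{j=1}^K\frac1{\max\{\epsilon_j,\epsilon_{\min}\}}=H_0+\frac Z{\epsilon_{\min}} .$$
We always have $H\le K/\epsilon_{\min}\le KH_0$. If the winner is strict, then $H\le 2H_0$. The notation $\widetilde O$ hides a fixed power of $\log T$.

### 1.2 Batch Policies

A policy with $B$ batches divides its $T$ comparisons into at most $B$ groups. It fixes all comparisons of a group before seeing any of their outcomes. As in [1], the size and contents of a batch may depend on earlier batches and on internal randomness. Sequential policies are the case $B=T$.

### 1.3 Results and Techniques

Table 1 lists guarantees that hold in the presence of ties.

| Source | Batches | Expected regret | In terms of $\epsilon_{\min}$ |
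|---|---|---|---|
| [1] | $B$ | $\widetilde O(KT^{1/B}H_0)$ | $\widetilde O(K^2T^{1/B}/\epsilon_{\min})$ |
| [17] | $T$ | $O(\sqrt{KT})$ | none |
| Theorem 1.1 | $T$ | $O(H\log^2K\log^2T)$ | $\widetilde O(K/\epsilon_{\min})$ |
| Theorem 1.2 | $O(\log^2K\log^2T)$ | $\widetilde O(H)$ | $\widetilde O(K/\epsilon_{\min})$ |
| Theorem 1.3 | $O_\eta(B)$ | $\widetilde O_\eta(K^\eta T^{1/B}H)$ | $\widetilde O_\eta(K^{1+\eta}T^{1/B}/\epsilon_{\min})$ |
| Theorem 1.4 | any | $\Omega(H)$ | $\Omega(K/\epsilon_{\min})$ in the worst case |

*Table 1: Regret when the Condorcet winner may be tied.*

For example, suppose that half of the arms are tied with the winner, the others have constant gap, and $T=K^3$. Both earlier bounds are then of order at least $K^2$, while $H=O(K)$.

We begin with the sequential setting.

**Theorem 1.1.** *There is a sequential algorithm with $\mathbb E[R(T)]=O(H\log^2K\log^2T)$ and $\mathbb E[R_2(T)]=O(K\log K\log^2T)$.*

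The algorithm draws both arms from an urn, and an arm gains a ball whenever it eliminates another arm. Every costly draw gives the winner a chance to gain a ball, while the total number of balls never grows.

Our main result achieves the same rates, up to logarithmic factors, in few batches.

**Theorem 1.2.** *There is an algorithm that uses $O(\log^2K\log^2T)$ batches and, on every instance with a Condorcet winner, satisfies*
$$\mathbb E[R(T)]=\widetilde O(H)\qquad\text{and}\qquad \mathbb E[R_2(T)]=\widetilde O(K).$$

The second bound does not involve the gaps, so it also covers near-ties. For all $\theta>0$ at once, it shows that arms with gap at least $\theta$ take part in $\widetilde O(K/\theta^2)$ comparisons in expectation, however small the other gaps are. This does not follow from the regret bounds of [2, 17], even for a strict winner.

The difficulty in batching the urn is that an arm with many wins may itself lose to the winner. If one batch plays many such arms heavily, the regret is incurred before the winner can respond. We replace the urn by independent tokens that move from beaten arms to the arms that beat them. A token of depth $a$ can make its arm play $2^a$ times as much as usual. The probability of reaching depth $a$ grows no faster than a polynomial of degree $O(a)$ in the base sampling rate. Since $a=O(\log K)$, a slow increase of that rate keeps the *expected* load of every arm from jumping. A single token on the winner can nevertheless climb to a large depth within one phase.

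With fewer batches we have the following trade-off.

**Theorem 1.3.** *Fix $\eta\in(0,1)$. For every integer $1\le B\le\log_2T$ there is an algorithm that uses $O_\eta(B)$ batches and has $\mathbb E[R(T)]=O_\eta\big(BK^\eta T^{1/B}H\log^{7/2}T\big)$.*

Finally, $H$ is the right quantity for every gap vector. As usual for instance-dependent lower bounds, we require that the algorithm avoids linear regret on other instances.

**Theorem 1.4.** *Fix a gap vector in $[0,\frac14]^K$ with $Z\ge1$ zeros and at least one positive entry, and let $T\ge Z/\epsilon_{\min}^2$. Suppose an algorithm has expected regret at most $\epsilon_{\min}T/8$ whenever some arm beats all others by at least $\epsilon_{\min}$. Then $\mathbb E[R(T)]\ge H/1408$ on some instance that has a unique Condorcet winner and, up to relabeling, the given gaps.*

When exactly one gap is positive, $H=KH_0$. So the factor $K$ in [1, Theorem 1.1] cannot be removed by any amount of adaptivity.

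The power of $\log T$ in Theorem 1.2 is large: our proof gives $26$. We also do not determine the least number of batches that allows regret $\widetilde O(H)$. At least $\Omega(\log T/\log\log T)$ are needed even without ties [1, 2].

## 2 Related Work

Dueling bandits were first analyzed under transitivity assumptions [20]. For a strict Condorcet winner, the bounds of [21, 12] contain an additive term at least quadratic in $K$. Saha and Gaillard [17] obtained $O(H_0\log T)$ by running two Tsallis-INF learners against each other. Their gap-dependent bound needs a unique zero gap, while their $O(\sqrt{KT})$ bound does not. For numerical rewards, the uniqueness condition was removed in [10, 11]. Those guarantees rely on optimal arms having the same expected loss, which fails for tied arms facing a common opponent.

Recent work on identifying the winner [13, 16, 18] also assumes strictness. Saad, Thuot and Verzelen [16] quantify the cost of locating an opponent that beats a given arm. The same search cost drives our lower bound, whose proof is a standard change of measure as in [3].

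Batched multi-armed bandits are studied in [15, 8, 7], and batched dueling bandits in [1, 2]. The algorithm of [2] assumes a strict winner and has an additive term of order at least $K^2/\epsilon_{\min}^2$. Under strong stochastic transitivity and the stochastic triangle inequality, [1] obtains $\widetilde O_\eta(K^\eta T^{1/B}H_0)$. Theorem 1.4 shows that such a bound is impossible under the Condorcet assumption of that paper. Our bound on $R_2$ is an in-expectation, finite-horizon relative of the uniform-PAC guarantees of [6].

Several of our tools have antecedents. The urn recalls the randomized play-the-winner rule [19], and moving a token to the arm that beat it recalls winner-stays methods [20, 5]. Tests of random length are a form of Levin's work investment strategy (see [9]). Our slowly growing sampling rate was suggested by the exponential start times of [14]. The recursive algorithm peels off geometrically shrinking sets, in the manner of [4].

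## 3 Algorithms for Dueling Bandits with Ties

All our algorithms use comparisons only through the following test, which needs no knowledge of the gap.

### 3.1 Challenges

Let $\ell=\lceil\log_2T\rceil$. When arm $i$ *challenges* arm $j$, we draw $r\in\{1,\dots,\ell\}$, where each $r<\ell$ has probability $2^{-r}$ and $r=\ell$ has probability $2^{1-\ell}$. We then compare the two arms $4\ell2^r$ times. The challenge *succeeds* if $i\neq j$ and $i$ wins more than a fraction $\frac12+\frac122^{-r/2}$ of these comparisons.

Any list of challenges can be run in one batch. We fix the order of the list before drawing the values $r$. Every algorithm is cut off after $T$ comparisons.

For $y\in\mathbb R_{\ge0}^K$ and $f\in\mathbb R^K$, write $|y|=\sum_jy_j$ and $f(y)=\sum_jf_jy_j$. For a set $A$ of arms, write $f(A)=f(\mathbf 1_A)$.

### 3.2 The Urn Algorithm

> **Algorithm 1: URN.** Start with active set $A=[K]$ and proceed in stages. At the start of a stage, set $n=|A|$ and $w_j=1$ for all $j\in A$. While $|A|>n/2$:
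>
> 1. Draw $i,j\in A$ independently, with probabilities proportional to $w$. Let $i$ challenge $j$.
> 2. If the challenge succeeds, delete $j$ from $A$ and increase $w_i$ by $1$.

We prove in §4.1 that URN satisfies Theorem 1.1.

### 3.3 The Token Algorithm

Let $C$ be a sufficiently large absolute constant, and set
$$k=\lceil\log_2K\rceil,\quad L=\lceil C\log_2T\rceil,\quad \delta=\frac1{100k},\quad F=\frac{4L}{\delta^2},\quad \phi=\frac1{6kF},\quad \lambda_t=8^{-k}e^{\delta(t-1)} .$$
The algorithm runs in phases $t=1,\dots,t^*$, where $t^*=O(k\log T)$ is the first index with $\lambda_t\ge4T$.

Phase $t$ has an active set $A_t$ and a *pool* $Q_t\in\mathbb R^K_{\ge0}$ of opponents, both fixed throughout the phase. A *trial of arm $j$ at depth $a$* uses an auxiliary clock that runs over $[0,2^a]$. Each arm $i$ challenges $j$ at the points of an independent Poisson process of rate $Q_t(i)$. The trial ends at the first successful challenge. If there is none, it ends at $2^a$ and is called *complete*. Its *duration* is the clock value at its end.

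A token sits on an arm and has a depth in $\{0,\dots,k\}$. A token of positive depth also has a *stride*, which is the depth at which it reached its current arm.

> **Algorithm 2: TOKEN.** Set $A_1=[K]$. In phase $t=1,\dots,t^*$:
>
> 1. Set $Q_t=\lambda_t\mathbf 1_{A_t}+\sum_{u<t}\lambda_u(\mathbf 1_{A_u}+W_u)$. Place one token of depth $0$ on each arm of $A_t$.
> 2. For $a=0,\dots,k$, every token of depth $a$ runs its own trial of its arm $j$ at depth $a$. It then acts as follows.
>    - **Move.** Suppose a challenge by $i$ ended the trial, and $a<k$. With probability $\phi\lambda_t\mathbf 1[i\in A_t]/Q_t(i)$, the token moves to $i$, and its depth and stride both become $a+1$.
>    - **Climb.** Suppose the trial was complete, $a\ge1$, and the token's stride $s$ satisfies $a+s\le k$. For each depth-$(s-1)$ trial of phase $t-1$, with arm $j'$ and duration $X'$, let $j$ challenge $j'$ a $\mathrm{Poisson}(\lambda_{t-1}2^aX')$ number of times. Let $N$ count the trials for which at least one of these challenges succeeds ($N=0$ if $t=1$). With probability $\min\{1,\phi2^{-a}(N+F)\}$, the token's depth becomes $a+s$.
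>    - A token that neither moves nor climbs is discarded.
> 3. Let $W_t(j)$ be the total duration of this phase's trials of arm $j$. Let $A_{t+1}$ consist of the arms of $A_t$ whose depth-$0$ trial was complete.
>
> If the horizon has not been reached, finish with one batch of $T$ arbitrary challenges.

Eliminated arms stay in the pool at their old rates. This makes $Q_t$ non-decreasing in $t$, which the analysis uses repeatedly.

To batch the trials, let $\tau_t=\min\{1,1/|Q_t|\}$. Cut the clock interval into windows $[0,\tau_t],(\tau_t,2\tau_t],(2\tau_t,4\tau_t],\dots$, truncated at $2^a$. One batch runs the next window of every unfinished trial at the current depth. Challenges that come after the end of a trial are performed but ignored. One further batch runs all climb tests at that depth.

We always have $|Q_t|\le t\lambda_tK(1+2^{k+1})=T^{O(1)}$, so each depth takes $O(\log T)$ batches. The total number of batches is $O(t^*k\log T)=O(\log^2K\log^2T)$. We prove the regret bounds of Theorem 1.2 in §4.2.

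## 4 Regret Analysis

We first pass from comparisons to challenges. In the *ideal process*, the algorithm runs without the cut-off, and every challenge against arm $1$ is declared a failure. Let $M_{ij}$ be the probability that a challenge of $j$ by $i$ succeeds in this process. Thus $M_{i1}=0$, and arm $1$ is never eliminated. Put
$$g_j=M_{1j},\qquad \Delta_j=\epsilon_j\cdot\mathbf 1[\epsilon_j\ge T^{-1/2}].$$
For a vector $f$, let $\mathrm{Loss}(f)$ be the expected sum of $f_i+f_j$ over the first $T$ challenges $(i,j)$ of the ideal process. We write $\Delta^2$ for the vector with entries $\Delta_j^2$.

**Lemma 4.1.** *We have $\Delta_j^2\le4g_j$ for all $j$. Moreover,*
$$\mathbb E[R(T)]\le O(\log^2T)\,\mathrm{Loss}(\Delta)+H+1,\qquad \mathbb E[R_2(T)]\le O(\log^2T)\,\mathrm{Loss}(\Delta^2)+2 .$$

*Proof.* Given $r$, Hoeffding's inequality bounds the probability of a deviation of $\frac122^{-r/2}$ in a given direction by $e^{-2\ell}\le T^{-2}$. If $\Delta_j>0$, some $r\le\ell$ satisfies $\epsilon_j^2/2<2^{-r}\le\epsilon_j^2$. Hence $g_j\ge\frac12\epsilon_j^2(1-T^{-2})\ge\epsilon_j^2/4$.

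A real challenge against arm $1$ succeeds with probability at most $T^{-2}$. So the real and ideal processes can be coupled to agree on the first $T$ challenges, except with probability $1/T$. These challenges contain the first $T$ comparisons. The length of each challenge is drawn after its arms are chosen, and has mean $4\ell(\ell+1)$.

It remains to count arms with $0<\epsilon_j<T^{-1/2}$. If $\epsilon$ is the largest such gap, they contribute at most $T\epsilon\le1/\epsilon\le H$ to $R(T)$, and at most $1$ to $R_2(T)$. ∎

From now on we work in the ideal process. If $\Delta=0$, both losses vanish. Otherwise let $\Delta_{\min}$ be the smallest positive $\Delta_j$. The next lemma turns bounds on $g$ into bounds on regret.

**Lemma 4.2.**

*(a) For every $y\ge0$, we have $\Delta(y)\le4\min\{\sqrt{|y|\,g(y)},\ g(y)/\Delta_{\min}\}$.*

*(b) If a set $A$ of $n$ arms satisfies $\lambda g(A)\le\Lambda$, where $\lambda>0$ and $\Lambda\ge1$, then $n\min\{\sqrt{\lambda n},\,1/\Delta_{\min}\}\le6\sqrt\Lambda\,H$.*

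*Proof.* Part (a) follows from $\Delta_j^2\le4g_j$, using Cauchy–Schwarz for the first term and $\Delta_j\le\Delta_j^2/\Delta_{\min}$ for the second.

For (b), at least $n/2$ arms of $A$ have $\Delta_j^2\le8\Lambda/(\lambda n)$. Also, $\max\{\epsilon_j,\epsilon_{\min}\}\le\max\{\Delta_j,\Delta_{\min}\}$ for every $j$. Hence $H\ge\frac n2\min\{\sqrt{\lambda n/(8\Lambda)},\,1/\Delta_{\min}\}$. ∎

### 4.1 Proof of Theorem 1.1

Condition on the start of a stage with $n$ arms. A success adds one unit of weight and removes at least one, so the total weight stays at most $n$.

Consider a step with sampling distribution $p$, and let $v=g(p)$. Arm $1$ makes a successful challenge with probability $p_1v\ge w_1v/n$. Its successes occur at weights $w_1=1,2,\dots$ in turn. Therefore
$$\mathbb E\sum_{\text{steps of the stage}}v\ \le\ n\,\mathbb E\sum_{\text{successes of arm }1}\frac1{w_1}\ \le\ n(1+\ln n).\tag{1}$$
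The value of $n$ at least halves between stages, so (1) gives $\mathrm{Loss}(\Delta^2)=O(K\log K)$.

At every step, $|A|>n/2$ and $g(A)\le nv$. If $v>0$, Lemma 4.2(b) with $\lambda=1/(nv)$ gives $\min\{v^{-1/2},1/\Delta_{\min}\}=O(H/n)$. Lemma 4.2(a) then gives $\Delta(p)=O(vH/n)$, which also holds if $v=0$. By (1), each of the at most $1+\log_2K$ stages contributes $O(H\log K)$ to $\mathrm{Loss}(\Delta)$. Lemma 4.1 completes the proof. ∎

### 4.2 Proof of Theorem 1.2

Let $\mathcal F_t$ be the history before phase $t$. Given $\mathcal F_t$, the tokens of phase $t$ evolve independently, and each visits any given depth at most once. We describe their law and then prove three facts: the law changes slowly, deep tokens are rare, and tokens spend little time on arms that arm $1$ beats.

**The law of the tokens.** In a trial of arm $j$, successful challenges arrive at rate
$$\Theta_t(j)=\sum_iQ_t(i)M_{ij},$$
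which is non-decreasing in $t$. The completion probability and the expected duration at depth $a$ are
$$\sigma_t(j,a)=e^{-2^a\Theta_t(j)},\qquad x_t(j,a)=\int_0^{2^a}e^{-\Theta_t(j)z}\,dz\le\frac1{\Theta_t(j)}.$$
Both are non-increasing in $t$.

Given $\mathcal F_t$, let $\pi_t(i,a,s)$ be the expected number of tokens that visit arm $i$ with depth $a\ge1$ and stride $s$. Put $\pi_t(i,a)=\sum_s\pi_t(i,a,s)$ and $\pi_t(i,0)=\mathbf 1[i\in A_t]$. The expected number of complete trials is $\pi_t^+(i,a)=\pi_t(i,a)\sigma_t(i,a)$. Let $\gamma_t(i,a,s)$ be the conditional probability of passing the climb test.

Arm $i$ ends a depth-$a$ trial of $j$ with probability $Q_t(i)M_{ij}x_t(j,a)$. Hence
$$\pi_t(i,s,s)=\phi\lambda_t\mathbf 1[i\in A_t]\sum_j\pi_t(j,s-1)\,x_t(j,s-1)\,M_{ij},\tag{2}$$
$$\pi_t(i,a+s,s)=\pi_t(i,a,s)\,\sigma_t(i,a)\,\gamma_t(i,a,s)\qquad(a=s,2s,\dots;\ a+s\le k).\tag{3}$$

To describe the climb test, write $\rho_t(i,a,j)=\lambda_t2^aM_{ij}$. Let $\widehat\mu_t(i,a,b)$ be the sum of $1-e^{-\rho_t(i,a,j)X}$ over the depth-$b$ trials of phase $t$, where $j$ and $X$ denote the arm and duration of the trial. Given $\mathcal F_{t+1}$, the count $N$ of a token with arm $i$, depth $a$ and stride $b+1$ is a sum of independent indicators with mean $\widehat\mu_t(i,a,b)$.

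Given $\mathcal F_t$, the variable $\widehat\mu_t(i,a,b)$ is itself a sum of independent $[0,1]$-valued terms, one for each token. Its mean is
$$\mu_t(i,a,b)=\sum_j\pi_t(j,b)\,h_t(i,a,j,b),\qquad h_t(i,a,j,b)=\int_0^{2^b}\rho\,e^{-(\rho+\Theta)z}\,dz,$$
where $\rho=\rho_t(i,a,j)$ and $\Theta=\Theta_t(j)$. Indeed, $h_t$ is the probability that an independent exponential clock of rate $\rho$ rings before the trial ends. We read $\rho/(\rho+\Theta)$ as $0$ whenever $\rho=0$. The integral shows that
$$h_{t+1}\le e^\delta h_t,\qquad h_t\le\frac\rho{\rho+\Theta},\qquad h_t\ge\frac\rho2\,x_t(j,b)\ \text{ if }\Theta\ge\rho.\tag{4}$$
We set $\mu_0=0$. Note also that $\mu_1\le K\lambda_14^k\le1$.

**The good event.** Let $Y$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. By Bernstein's inequality, with probability at least $1-2e^{-L}$ we have $|Y-\mu|\le\sqrt{2\mu L}+L\le\frac\delta2(\mu+F)$. In that case,
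$$e^{-\delta}\le\frac{Y+F}{\mu+F}\le e^\delta .\tag{5}$$

Call phase $t$ *good* if the following hold for all arms $i,j$ and depths $a,b$.

- **(G1)** Inequality (5) holds with $Y=\widehat\mu_t(i,a,b)$ and $\mu=\mu_t(i,a,b)$.
- **(G2)** $\displaystyle\sum_i\pi_t^+(i,a)\frac{\rho_t(i,a,j)}{\rho_t(i,a,j)+\Theta_{t+1}(j)}\le F$.
- **(G3)** If $j\in A_{t+1}$, then $\Theta_t(j)\le L$.

Let $G_t\in\mathcal F_t$ be the event that all phases before $t$ are good.

**Lemma 4.3.** *All phases are good with probability at least $1-1/T$. On $G_t$,*
$$e^{-3\delta}\bar\gamma_t\le\gamma_t\le e^\delta\bar\gamma_t,\qquad\text{where }\ \bar\gamma_t(i,a,s)=\min\{1,\ \phi2^{-a}(\mu_{t-1}(i,a,s-1)+F)\}.\tag{6}$$

*Proof.* Condition on $\mathcal F_t$. Each instance of (G1) fails with probability at most $2e^{-L}$. Each instance of (G3) fails with probability at most $e^{-L}$, because $\sigma_t(j,0)=e^{-\Theta_t(j)}$.

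For (G2), fix $j$ and $a$, and write $\rho_i=\rho_t(i,a,j)$. The function $f(\theta)=\sum_i\pi_t^+(i,a)\rho_i/(\rho_i+\theta)$ is continuous and non-increasing on $[0,\infty)$, and tends to $0$. If $f(0)\le F$, there is nothing to prove. Otherwise choose $\theta>0$ with $f(\theta)=F$.

Let $Y$ be the sum of $\rho_i/(\rho_i+\theta)$ over the complete depth-$a$ trials of phase $t$, where $i$ is the arm of the trial. Its mean is $F$, so (5) gives $Y\ge1$ except with probability $2e^{-L}$. Each such trial adds $\lambda_t2^a$ to $Q_{t+1}(i)$, and hence adds $\rho_i$ to $\Theta_{t+1}(j)$. Thus $\Theta_{t+1}(j)\ge\theta Y\ge\theta$, which implies (G2).

There are $T^{O(1)}$ conditions in all, so a union bound proves the first claim when $C$ is large enough.

For $t=1$ we have $\gamma_1=\bar\gamma_1$. For $t\ge2$, the upper bound in (6) follows from Jensen's inequality and (G1). Applying (5) to $N$ and then using (G1) gives $\gamma_t\ge(1-2e^{-L})e^{-2\delta}\bar\gamma_t\ge e^{-3\delta}\bar\gamma_t$. ∎

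**Lemma 4.4 (slow growth).** *For $t\ge2$, on $G_t$ we have $\pi_t(i,a,s)\le e^{5\delta a}\pi_{t-1}(i,a,s)$. Consequently, $\pi_t(i,a)\le e^{1/20}\pi_{t-1}(i,a)$ and $\pi_t^+(i,a)\le e^{1/20}\pi_{t-1}^+(i,a)$ at every depth.*

*Proof.* We use induction on the depth, for all $t$ simultaneously. At depth $0$ we have $\pi_t(i,0)\le\pi_{t-1}(i,0)$, since the active sets shrink.

In (2), the factor $\lambda_t$ grows by $e^\delta$ from one phase to the next, and $\pi_t(j,s-1)$ grows by at most $e^{5\delta(s-1)}$. The other factors do not grow. This proves the claim when the depth equals the stride.

For (3), we first note that
$$\mu_{t-1}(i,a,s-1)+F\le e^{\delta+5\delta(s-1)}\big(\mu_{t-2}(i,a,s-1)+F\big).$$
For $t\ge3$, this follows from (4) and the induction hypothesis at depth $s-1$. For $t=2$, it follows from $\mu_1\le1\le\delta F$. By (6), we get $\gamma_t(i,a,s)\le e^{5\delta s}\gamma_{t-1}(i,a,s)$. Together with the hypothesis at depth $a$ and $\sigma_t\le\sigma_{t-1}$, this proves the claim at depth $a+s$.

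The final assertion follows from $5\delta k=1/20$. ∎

Write $n_t=|A_t|$, with $n_t=K$ for $t\le0$. Let $m_t(a)=\sum_i\pi_t(i,a)$ be the expected number of tokens that reach depth $a$.

**Lemma 4.5 (deep tokens are rare).** *On $G_t$, we have $m_t(a)\le2^{-a}n_{t-a}$ for all $0\le a\le k$.*

*Proof.* We again use induction on the depth, for all $t$ simultaneously. Clearly $m_t(0)=n_t$. There are at most $k$ strides, so it suffices to show that each stride contributes at most a $1/k$ fraction of the claimed bound.

A trial leads to a move with probability at most $\phi$. Hence
$$\sum_i\pi_t(i,s,s)\le\phi\,m_t(s-1)\le2^{-s}n_{t-s}/k .$$

Now let $a\ge s$. By (3) and (6),
$$\sum_i\pi_t(i,a+s,s)\le e^\delta\phi2^{-a}\Big(F\,m_t(a)+\sum_i\pi_t^+(i,a)\,\mu_{t-1}(i,a,s-1)\Big).\tag{7}$$
Since $a\ge s$, the first term in parentheses is at most $F2^{-s}n_{t-a-s}$. If $t\le2$, then $\mu_{t-1}\le1$, so the second term obeys the same bound.

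If $t\ge3$, we use Lemma 4.4 twice, then (4), and then (G2) for phase $t-2$. For every $j$, this gives
$$\sum_i\pi_t^+(i,a)\,h_{t-1}(i,a,j,s-1)\le e^{1/10+\delta}\sum_i\pi_{t-2}^+(i,a)\frac{\rho_{t-2}(i,a,j)}{\rho_{t-2}(i,a,j)+\Theta_{t-1}(j)}\le2F .$$
So the second term is at most $2F\,m_{t-1}(s-1)\le4F2^{-s}n_{t-a-s}$.

In both cases, (7) is at most $6\phi F2^{-a-s}n_{t-a-s}=2^{-a-s}n_{t-a-s}/k$. ∎

The cost of the depth-$b$ trials is governed by
$$c_t(b)=\lambda_t\sum_j\pi_t(j,b)\,x_t(j,b)\,g_j .$$
By (2), this same quantity determines how many tokens move to arm $1$. If it were large, arm $1$ would have climbed to a large depth two phases earlier. Its weight in the pool would then cut the costly trials short. The next lemma makes this argument precise.

**Lemma 4.6.** *On $G_t$, we have $c_t(b)\le\Gamma:=4F/\phi$ for all $0\le b\le k$.*

*Proof.* If $t\le2$, then $c_t(b)\le\lambda_2K2^k\le1$. Since $1\in A_t$, we have $\Theta_t(j)\ge\lambda_tg_j$, and so $c_t(k)\le m_t(k)\le1$. It remains to treat $t\ge3$ and $b<k$.

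Suppose that $c_t(b)>\Gamma$, and let $s=b+1$. We show by induction that every $a\in\{s,2s,\dots\}$ with $a\le k$ satisfies
$$\pi_t(1,a,s)\ge4Fe^{-3\delta a},\tag{8}$$
$$\Theta_{t-1}(j)\ge\lambda_t2^ag_j\quad\text{for all }j.\tag{9}$$
For $a=s$, inequality (8) holds because (2) gives $\pi_t(1,s,s)=\phi\,c_t(b)$.

*(8) implies (9).* All trials of arm $1$ are complete. By Lemma 4.4,
$$\pi_{t-2}^+(1,a)\ge4Fe^{-3\delta k-1/10}\ge3F .$$
Keep only the term $i=1$ in (G2) for phase $t-2$. This gives $\Theta_{t-1}(j)\ge2\lambda_{t-2}2^ag_j\ge\lambda_t2^ag_j$.

*(8) and (9) imply (8) at depth $a+s\le k$.* By (9), the last inequality of (4) applies in phase $t-1$ with $i=1$. Thus $\mu_{t-1}(1,a,b)\ge2^{a-1}c_{t-1}(b)$. Lemma 4.4 gives $c_{t-1}(b)\ge c_t(b)/2$, so
$$\phi2^{-a}\mu_{t-1}(1,a,b)\ge\phi\Gamma/4=F\ge1 .$$
By (6), $\gamma_t(1,a,s)\ge e^{-3\delta}$. Now (3) gives (8) at depth $a+s$.

Finally, take the largest such $a$. Then $a+s>k$, that is, $a+b\ge k$. By (9) and $\Theta_t\ge\Theta_{t-1}$, we have $\lambda_tx_t(j,b)g_j\le2^{-a}$ for all $j$. Lemma 4.5 yields
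$$c_t(b)\le2^{-a}m_t(b)\le2^{-a-b}K\le1,$$
a contradiction. ∎

We can now bound the regret.

*Proof of Theorem 1.2.* Put $\widehat w_t=\mathbf 1_{A_t}+W_t$ and
$$w_t=\mathbb E[\widehat w_t\mid\mathcal F_t],\qquad\text{so that}\qquad w_t(j)=\mathbf 1[j\in A_t]+\sum_a\pi_t(j,a)x_t(j,a).$$

**Bounding the load.** Assume $G_t$. If $t\ge2$, then (G3) gives $x_{t-1}(j,0)\ge1/(2L)$ for every $j\in A_t$. Hence
$$\lambda_tg(A_t)\le2e^\delta L\,c_{t-1}(0)\le3L\Gamma .$$
For $t=1$ we simply have $\lambda_1g(A_1)\le1$. Set $\nu_t=n_{t-k}$ and $\Lambda=(3L+k+2)\Gamma=O(\log^8T)$. Lemmas 4.5 and 4.6 give
$$|w_t|\le\Lambda\nu_t,\qquad g(w_t)\le\Lambda/\lambda_t .\tag{10}$$

Let $\beta_u=\min\{\sqrt{\nu_u/\lambda_u},\ 1/(\lambda_u\Delta_{\min})\}$. Both $\nu_u$ and $\beta_u$ are $\mathcal F_u$-measurable and non-increasing in $u$. By Lemma 4.2(a),
$$|w_t|\le\Lambda\nu_u\quad\text{and}\quad\Delta(w_t)\le4\Lambda\beta_u\qquad\text{on }G_t,\text{ for all }u\le t.\tag{11}$$
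On $G_u$, the set $A=A_{\max\{1,u-k\}}$ has $\nu_u$ elements. By (10), it satisfies $\lambda_ug(A)\le e^{\delta k}\Lambda\le2\Lambda$. So Lemma 4.2(b) gives
$$\lambda_u\nu_u\beta_u\le6\sqrt{2\Lambda}\,H\qquad\text{on }G_u.\tag{12}$$

**Counting challenges.** A trial of duration $X$ uses windows of total length at most $\tau_t+2X$. Since $\tau_t\le1$ and $\tau_t\Theta_t(j)\le1$, we have $x_t(j,a)\ge\tau_t/2$. The expected length used is therefore at most $4x_t(j,a)$.

Whether a window is used depends only on earlier windows. So, given $\mathcal F_t$, the trials contain at most $4Q_t(i)w_t(j)$ challenges of $j$ by $i$ in expectation. For the climb tests, the corresponding number is at most
$$\sum_a\pi_t^+(i,a)\,2^a\lambda_{t-1}W_{t-1}(j)\le w_t(i)Q_t(j).$$
Hence the conditional expected $\Delta$-loss of phase $t$ is at most
$$5\big(|Q_t|\,\Delta(w_t)+|w_t|\,\Delta(Q_t)\big).\tag{13}$$

**Summing over phases.** Substitute $Q_t\le\lambda_tw_t+\sum_{u<t}\lambda_u\widehat w_u$ into (13). By (11), on $G_t$ the term with index $u<t$ is at most
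$$5\lambda_u\big(4\Lambda\beta_u|\widehat w_u|+\Lambda\nu_u\Delta(\widehat w_u)\big)\mathbf 1_{G_u}.$$
Take the expectation of this expression given $\mathcal F_u$, and apply (11) to $w_u$. The result is at most $40\Lambda^2\lambda_u\nu_u\beta_u\mathbf 1_{G_u}$, which is $O(\Lambda^{5/2}H)$ by (12). The term $u=t$ satisfies the same bound directly. There are at most $(t^*)^2$ pairs $(u,t)$.

Some phase fails to be good with probability at most $1/T$. The final arbitrary batch is also needed with probability at most $1/T$. Indeed, the depth-$0$ trial of arm $1$ in phase $t^*$ contains a Poisson number of challenges with mean at least $4T$, and Chebyshev's inequality applies. These two events add at most $2$ to the loss. Therefore
$$\mathrm{Loss}(\Delta)=O\big((t^*)^2\Lambda^{5/2}H\big).$$

For the squared regret, (10) shows that (11) also holds with $\Delta^2$ in place of $\Delta$ and $1/\lambda_u$ in place of $\beta_u$. The same calculation gives $\mathrm{Loss}(\Delta^2)=O((t^*)^2\Lambda^2K)$. Lemma 4.1 completes the proof. ∎

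## 5 A Recursive Algorithm with Fewer Batches

We now prove Theorem 1.3. To remove the costly arms from a set $S$, we find the arms that win often against $S$ and let them challenge $S$ at a higher rate. These arms may be costly themselves, so we first apply the same procedure to them. They are fewer by a polynomial factor, which bounds the depth of the recursion.

Set $m=\lceil3/\eta\rceil$, $d=K^{1/m}$, $q=T^{1/B}$ and $D=6dL$. Here $L=\lceil C\log_2T\rceil$, and $C$ may depend on $\eta$. A *sweep* $(U,S,y)$ is one batch in which each $i\in U$ challenges each $j\in S$ an independent $\mathrm{Poisson}(y)$ number of times.

> **Algorithm 3: PEEL.** Start with $A=[K]$. In epoch $r=1,\dots,2B$, set $\lambda=q^r/K$ and $n=|A|$, and then replace $A$ by $\mathrm{Clean}(A,0,\lambda)$. Finally, let any arm of $A$ challenge itself $T$ times.
>
> **Clean$(S,a,x)$.** Set $U=A$. For $b=a,\dots,m$:
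>
> 1. Set $y=xd^{b-a}$. For $x'=\lambda d,\lambda d^2,\dots$, as long as $x'\le yd^{-a}$, replace $U$ by $\mathrm{Clean}(U,b,x')$.
> 2. Run the sweep $(U,S,y)$. Delete from $S$ every arm that was successfully challenged.
> 3. Run the sweep $(U,S,y)$ on the new $S$. Keep in $U$ only the arms with at least $Dy/x$ successes in this sweep.
>
> Return $S$.

In every call, $x/\lambda$ is a power of $d$ and $x\le\lambda d^a$. Hence step 1 makes no call when $b=a$, and at most $m$ calls otherwise. The second argument strictly increases along the recursion and is at most $m$. So each epoch uses $O_\eta(1)$ batches.

### 5.1 The Analysis

The good event requires the following in every execution of steps 2 and 3.

- Each $j$ that remains in $S$ after step 2 has $y\sum_{i\in U}M_{ij}\le L$.
- Step 3 keeps $i\in U$ if $x\sum_{j\in S}M_{ij}\ge2D$, and drops $i$ if $x\sum_{j\in S}M_{ij}\le D/2$.

The threshold $Dy/x$ is at least $6L$. By Poisson tail bounds, each requirement fails for a given arm with conditional probability at most $e^{-L}$. For large $C$, the good event has probability at least $1-1/T$. The challenges made after a first failure thus add at most $1$ to the loss. The statements below concern the execution before any failure.

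**Lemma 5.1.** *Suppose $\lambda g(A)\le2Dq$ at the start of an epoch. Then every call $\mathrm{Clean}(S,a,x)$ in that epoch starts with*
$$|S|\le nd^{-a}\qquad\text{and}\qquad x\,g(S)\le2Dqd,\tag{14}$$
*and returns a set with $x\,g(S)\le2D$. Moreover, every sweep satisfies*
$$y|U||S|\le\lambda n^2,\qquad y|U|\,g(S)+y|S|\,g(U)\le4Dqd\,n.\tag{15}$$

*Proof.* The top-level call satisfies (14). We show, by downward induction on $a$, that a call satisfying (14) has all the stated properties, as do its sub-calls.

Let $U'$ be the set kept in step 3 of iteration $b$. The good event gives
$$|U'|\frac D{2x}\le\sum_{j\in S}\sum_{i\in U}M_{ij}\le\frac{L|S|}y .$$
Hence $|U'|\le x|S|/(dy)\le nd^{-b-1}$. So every iteration $b>a$ starts with $|U|\le nd^{-b}$, which is the size condition for its sub-calls.

The first sub-call of an iteration has $x'g(U)\le\lambda d\,g(A)\le2Dqd$. Each later one has $x'g(U)\le2Dd$, by the guarantee of the preceding one. Thus all sub-calls satisfy (14). After step 1 we have
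$$yd^{-a}g(U)\le2Dq.$$
This follows from the last sub-call if there was one, and from $yd^{-a}\le\lambda$ otherwise.

It follows that $y|S|\,g(U)\le2Dqn$. We also have $y|U|\le xn$, both for $b=a$ and for $b>a$. Together with (14) and $x\le\lambda d^a$, these two bounds give (15).

Finally, suppose the returned set has $x\,g(S)>2D$. Since $S$ only shrinks, step 3 always keeps arm $1$ in $U$. The sub-calls keep it too, because they delete only arms that were successfully challenged. But after iteration $m$ we have $|U|\le nd^{-m-1}<1$, a contradiction. ∎

*Proof of Theorem 1.3.* Every epoch starts with $(\lambda/q)\,g(A)\le2D$. This is immediate for the first epoch, and follows from Lemma 5.1 for the others.

Fix a sweep, and let $z_j$ be the expected number of appearances of arm $j$ in it, given the past. By (15), $|z|\le2\lambda n^2$ and $g(z)\le4Dqdn$. The two parts of Lemma 4.2 give
$$\Delta(z)\le16Dqd\cdot n\min\{\sqrt{\lambda n/q},\ 1/\Delta_{\min}\}\le96Dqd\sqrt{2D}\,H=O(qd^{5/2}L^{3/2}H).$$
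There are $O_\eta(B)$ sweeps, and $d^{5/2}\le K^\eta$.

The last epoch has $\lambda=T^2/K\ge T$. So the arm $j$ used in the final batch satisfies $T\Delta_j^2\le8D$, and that batch has loss at most $16DH$. Lemma 4.1 completes the proof. ∎

## 6 Lower Bound

We construct instances in which one arm beats every arm except one. The exception is hidden among $Z$ arms that otherwise look identical. Finding it takes about $Z/\epsilon_{\min}^2$ comparisons involving the apparent winner, and each of these incurs regret.

Fix the gap vector of Theorem 1.4 and write $\epsilon=\epsilon_{\min}$. Let $\mathcal Z$ be the set of zero-gap labels, let $j^*$ be a label with gap $\epsilon$, and let $\mathcal O$ be the set of remaining labels.

> **Family of instances.**
>
> - In $I_0$, arm $j^*$ beats every arm of $\mathcal Z$ by $\epsilon$. Each $j\in\mathcal O$ loses by $\epsilon_j$ to every arm of $\mathcal Z\cup\{j^*\}$. All other pairs are tied.
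> - For $z\in\mathcal Z$, the instance $I_z$ equals $I_0$, except that $z$ beats $j^*$ by $\epsilon$.
> - For $j\in\mathcal O$, the instance $I_{z,j}$ equals $I_z$, except that $j$ beats every other arm by $\epsilon_j$.

In $I_z$, arm $z$ is the only Condorcet winner, and its gaps are the prescribed ones.

### 6.1 Proof of Theorem 1.4

It suffices to consider sequential algorithms. Let $T_j$ be the number of comparisons involving $j$. The *$(j,N)$-transcript* records the execution until the algorithm selects its $(N+1)$-st comparison involving $j$, or until the horizon. It includes that selection but not its outcome. It therefore determines whether $T_j>N$.

**Lemma 6.1.** *Suppose $j$ beats all other arms by at least $\epsilon$ in an instance $J$, and let $N\le T/2$ be a non-negative integer. If the laws of the $(j,N)$-transcript under $J$ and another instance $I$ satisfy $D_{\mathrm{KL}}(J\|I)\le1/8$, then $\mathbb E_I[T_j]\ge(N+1)/2$.*

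*Proof.* Under $J$, the event $T_j\le N$ forces regret at least $\epsilon T/2$. By the assumption on the algorithm, this event has probability at most $1/4$. By Pinsker's inequality, it has probability at most $1/2$ under $I$. ∎

All comparison probabilities in our instances lie in $[\frac14,\frac34]$. In this range, changing a probability by at most $2\epsilon_j$ gives a divergence of at most $\frac{16}3(2\epsilon_j)^2\le22\epsilon_j^2$ per comparison.

First take $N=\lfloor Z/(176\epsilon^2)\rfloor$, which is at most $T/2$. Under $I_0$, some $z\in\mathcal Z$ is compared with $j^*$ at most $N/Z$ times in expectation within the $(j^*,N)$-transcript. The instances $I_0$ and $I_z$ differ only on this pair. By the chain rule, the divergence between the transcripts is at most $22\epsilon^2N/Z\le1/8$. Lemma 6.1 gives
$$\mathbb E_{I_z}[T_{j^*}]\ge\frac Z{352\epsilon^2}.$$

Keep this $z$. For $j\in\mathcal O$, take $N=\lfloor1/(176\epsilon_j^2)\rfloor$. The instances $I_{z,j}$ and $I_z$ differ only on pairs involving $j$, and by at most $2\epsilon_j$ on each. The divergence between their $(j,N)$-transcripts is again at most $1/8$, so $\mathbb E_{I_z}[T_j]\ge1/(352\epsilon_j^2)$. Therefore
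$$\mathbb E_{I_z}[R(T)]\ge\frac12\sum_j\epsilon_j\,\mathbb E_{I_z}[T_j]\ge\frac1{704}\Big(\frac Z\epsilon+\sum_{j\in\mathcal O}\frac1{\epsilon_j}\Big)\ge\frac H{1408}.\qquad∎$$

**Corollary 6.2.** *Let $T\ge128K^2$. If an algorithm has $\mathbb E[R(T)]\le\alpha H_0$ on every instance with a Condorcet winner, then $\alpha\ge K/1408$.*

*Proof.* We may assume $\alpha\le K$. Whenever some arm beats all others by at least $1/4$, the expected regret is at most $4K^2\le T/32$. Apply Theorem 1.4 with one gap equal to $1/4$ and all others zero. Then $H_0=4$ and $H=4K$. ∎
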